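\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{\textbf{The critical R\'enyi order of a quantum information measure}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dupuis and Wilde asked for R\'enyi generalizations of quantum information
measures that keep the properties of the original measure. We determine when
such generalizations exist. Consider a linear combination of marginal von
Neumann entropies of a finite-dimensional state, with coefficient $-1$ on the
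whole system. We require its generalization of order $\alpha$ to obey data
processing on a prescribed set of parties, and to equal the standard
non-optimized classical formula whenever the marginals commute on the support
of the state. Such a generalization exists if and only if the coefficients
satisfy a balance condition and $\alpha\leq\chi/(\chi-1)$, where $\chi$ is a
fractional chromatic number that records how the marginals overlap. On this
whole range we give an explicit family that is also additive, ordered in
$\alpha$, and convergent at $\alpha=1$. No order above one serves all balanced
measures. For the conditional mutual information the critical order is two.
This ceiling persists for the optimized classical formulas, provided that the
generalization does not exceed the conditional mutual information on states
with flat marginal spectra.
\end{abstract}

\section{Introduction}

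The entropies and divergences of R\'enyi \cite{R61} are additive, they are
ordered in the parameter $\alpha$, and they tend to Shannon's quantities at
$\alpha=1$. The sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14} has
these properties for quantum states, and it obeys data processing at every
order $\alpha\geq1/2$. One would like the same for information measures that
involve several overlapping marginals. The basic example is the conditional
mutual information
\begin{equation}
I(A;B|C)_\rho\equiv H(AC)_\rho+H(BC)_\rho-H(C)_\rho-H(ABC)_\rho ,
\end{equation}
which does not increase under channels on $A$ or on $B$. More generally, for a
state $\rho$ of parties labeled by $[k]\equiv\{1,\dots,k\}$, let
\begin{equation}\label{eq:L}
L(\rho)\equiv\sum_{\emptyset\neq S\subseteq[k]}c_S\,H(S)_\rho,
\qquad c_S\in\mathbb R,\quad c_{[k]}=-1 .
\end{equation}
The normalization is that of \cite{BSW15,DW15}. For a probability distribution
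$p$ with marginals $p_S$, the R\'enyi generalization on which those works build
is
\begin{equation}\label{eq:classical}
\Lambda_\alpha(p)\equiv\frac1{\alpha-1}\log\sum_{x:\,p(x)>0}p(x)^\alpha
\prod_{S\neq[k]}p_S(x)^{(1-\alpha)c_S}.
\end{equation}
The problem is to extend \eqref{eq:classical} to quantum states.

Berta, Seshadreesan, and Wilde \cite{BSW14,BSW15} replaced the product in
\eqref{eq:classical} by a chain of operators. For the conditional mutual
information they obtained convergence at $\alpha=1$ and data processing on one
of the two systems. Dupuis and Wilde \cite{DW15} inserted unitary swivels into
the chain. This produced ordering for every $L$, but at the cost of
convergence. Their main open question was to find R\'enyi generalizations of
quantum information measures with all of the desired properties together.

Recent progress concerns the conditional mutual information at orders below
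one. Rubboli, Arqand, and Wilde \cite{RAW26} showed that the log-Euclidean
version is additive, ordered, and convergent, and that it obeys data processing
on both systems for $\alpha\in(0,1)$. George, Berta, and Tomamichel
\cite{GBT26} found a different family on $[1/2,1]$, with an operational meaning
in state redistribution. The review \cite{RRBLT26} lists a fully satisfactory
Petz or sandwiched version as open. To our knowledge, it was not known whether
data processing limits the attainable orders, and no criterion was available
for a general $L$. We show that there is such a limit and compute it.

\section{Summary of results}\label{sec:summary}

Fix $L$ and a non-empty set $P\subseteq[k]$. A real function $F$ of
finite-dimensional $k$-partite states is \emph{monotone on $P$} if it does not
increase when a channel acts on a party $i\in P$.

A state $\rho$ is \emph{commuting} if its support has an orthonormal basis
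$\{\ket x\}$ of common eigenvectors of all $\rho_S$ with $c_S\neq0$. The
marginals need not commute outside this support. Writing $p(x)$ and $p_S(x)$
for the eigenvalues of $\rho$ and $\rho_S$, formula \eqref{eq:classical}
defines $\Lambda_\alpha(\rho)$. Probability distributions, viewed as diagonal
states, are commuting.

We call $F$ \emph{regular} if, for fixed dimensions and fixed $\lambda>0$, it
is bounded above on the states for which no $\rho_S$,
$\emptyset\neq S\subseteq[k]$, has an eigenvalue in $(0,\lambda)$. Operator
chains, with or without swivels, give regular functions.

\begin{definition}
A set $S\neq[k]$ with $c_S\neq0$ is \emph{active} if it meets $P$, and
\emph{passive} otherwise. The measure $L$ is \emph{balanced on $P$} if $c_S>0$
for every active $S$ and
\begin{equation}\label{eq:balance}
\sum_{S\text{ active},\ S\ni i}c_S=1\qquad\text{for every }i\in P .
\end{equation}
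A \emph{packing} is a family of pairwise disjoint active sets. For balanced
$L$, let
\begin{equation}\label{eq:chi}
\chi\equiv\min\Big\{\sum_Mw_M:\ w_M\geq0,\ \sum_{M\ni S}w_M=c_S
\text{ for all active }S\Big\},\qquad
\alpha^*\equiv\frac{\chi}{\chi-1},
\end{equation}
where $M$ runs over packings. By \eqref{eq:balance}, $\chi\geq1$, and we set
$\alpha^*=\infty$ if $\chi=1$.
\end{definition}

Thus $\chi$ is the weighted fractional chromatic number of the intersection
graph of the active sets. Condition \eqref{eq:balance} is the fractional
partition condition of \cite{MT10}, imposed on $P$. Our main result is as
follows.

\begin{theorem}\label{thm:main}
Let $L$ be as in \eqref{eq:L} and let $\alpha\in(0,1)\cup(1,\infty)$. The
following are equivalent:
\begin{enumerate}
\item[(i)] Some function that is monotone on $P$ equals $\Lambda_\alpha$ on all
commuting states.
\item[(ii)] Some regular function that is monotone on $P$ equals
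$\Lambda_\alpha$ on all probability distributions.
\item[(iii)] $L$ is balanced on $P$ and $\alpha\leq\alpha^*$.
\end{enumerate}
\end{theorem}

Neither (i) nor (ii) asks for additivity, ordering, or convergence. Whenever
they can be met, these further properties can be met as well.

\begin{theorem}\label{thm:family}
Let $L$ be balanced on $P$. The functions $L_\alpha$ of
Definition~\ref{def:family}, for finite $\alpha\in(0,\alpha^*]\setminus\{1\}$,
have the following properties:
\begin{enumerate}
\item[(a)] They are regular, monotone on $P$, and equal to $\Lambda_\alpha$ on
commuting states.
\item[(b)] $L_\alpha(\rho\otimes\rho')=L_\alpha(\rho)+L_\alpha(\rho')$.
\item[(c)] $L_\alpha(\rho)$ is non-decreasing in $\alpha$ and tends to
$L(\rho)$ as $\alpha\to1$.
\item[(d)] They are invariant under permutations of the parties that preserve
$L$ and $P$.
\item[(e)] They are non-negative if $\sum_{S:\,S\setminus P=T}c_S=0$ for all
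non-empty $T\subseteq[k]\setminus P$, in which case $L$ vanishes when the
parties in $P$ are trivial.
\end{enumerate}
\end{theorem}

Here are some examples. In the last one, $G=(V,E)$ is a graph with at least one
edge, $E(v)$ is the set of edges at $v$, and there are systems $A_v$ and $C_e$
for the vertices and edges.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llcc}
$L$ & $P$ & $\chi$ & $\alpha^*$\\\hline
$\sum_iH(A_i)-H(A_1\cdots A_k)$ & all & $1$ & $\infty$\\
$I(A;B|C)$ & $B$ & $1$ & $\infty$\\
$I(A;B|C)$ & $A,B$ & $2$ & $2$\\
$\sum_{i=1}^mH(A_i|C)-H(A_1\cdots A_m|C)$, $m\geq2$ & all $A_i$ & $m$ & $\frac m{m-1}$\\
$\frac1{k-1}\sum_iH([k]\setminus\{i\})-H([k])$, $k\geq3$ & all & $\frac k{k-1}$ & $k$\\
$\sum_vH(A_v|C_{E(v)})-H(A_V|C_E)$ & all $A_v$ & $\chi_f(G)$ & $\frac{\chi_f(G)}{\chi_f(G)-1}$
\end{tabular}
\end{center}
Here $\chi_f$ is the fractional chromatic number, so the five-cycle has
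critical order $5/3$. Complete graphs on at least three vertices give measures
with coefficients in $\{-1,0,1\}$, the class considered in \cite{DW15}, whose
critical orders tend to one. Hence no general prescription works at any fixed
order above one. The measure $I(A;B|C)+I(A;B)$ is monotone on $A$ and $B$ but
is not balanced, so it has no generalization of this kind at any order
$\alpha\neq1$. (Monotonicity at order one is characterized in \cite{AS20}.)

Theorem~\ref{thm:main} refers to the classical formula \eqref{eq:classical}.
For the conditional mutual information there are also optimized classical
formulas \cite{TH18}, and Theorem~\ref{thm:cmi} shows that the ceiling at order
two applies to them too, under a normalization on states with flat spectra.

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:family}
proves Theorem~\ref{thm:family}. Section~\ref{sec:nogo} proves the
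non-existence half of Theorem~\ref{thm:main}. Section~\ref{sec:cmi} treats the
conditional mutual information, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{States and entropies}

All Hilbert spaces are finite-dimensional and logarithms are natural. Powers
and logarithms of positive semi-definite operators are taken on their supports,
and identity factors are usually omitted. We use that $\supp\rho$ lies in the
support of $\rho_S\otimes I$ for every $S$. For a state $\tau$ and $X\geq0$
with $\supp\tau\subseteq\supp X$, let
$D(\tau\Vert X)\equiv\Tr\{\tau[\log\tau-\log X]\}$. This does not increase when
a channel acts on both arguments. The Gibbs variational principle states that,
for Hermitian $K$,
\begin{equation}\label{eq:gibbs}
\log\Tr\exp K=\max_\tau\,[\Tr\{\tau K\}+H(\tau)].
\end{equation}

\subsection{Quantum Stein's lemma and an operator inequality}

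\begin{lemma}[\cite{HP91}]\label{lem:stein}
Let $\tau$ be a state and $X\geq0$, with $\supp\tau\subseteq\supp X$. Every
sequence $0\leq T_n\leq I$ with $\Tr\{\tau^{\otimes n}T_n\}\to1$ satisfies
\begin{equation}
\liminf_{n\to\infty}\tfrac1n\log\Tr\{X^{\otimes n}T_n\}\geq-D(\tau\Vert X).
\end{equation}
For some such sequence of projections, the limit exists and equality holds.
\end{lemma}

\begin{lemma}[{\cite[Theorem 3]{LKH23}}]\label{lem:lkh}
For positive definite $\sigma_{QE}$ and $\omega_{ER}$, and $b\in(0,1]$,
\begin{equation}\label{eq:lkh}
\sigma_Q^{-b}\otimes\omega_{ER}^b\leq\sigma_{QE}^{-b}\otimes\omega_R^b .
\end{equation}
\end{lemma}

For positive semi-definite $\sigma$ and $\omega$, inequality \eqref{eq:lkh}
still holds in expectation on vectors in
$\supp\sigma_{QE}\otimes\mathcal H_R$. To see this, add $\varepsilon I$ to both
operators and let $\varepsilon\to0$.

\subsection{Fractional colorings}

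A subfamily of a packing is a packing. The equalities in \eqref{eq:chi} can
therefore be relaxed to $\sum_{M\ni S}w_M\geq c_S$ without changing the
minimum. Linear programming duality then gives
\begin{equation}\label{eq:dual}
\chi=\max\Big\{\sum_{S\text{ active}}c_Sy_S:\ y_S\geq0,\
y(M)\equiv\sum_{S\in M}y_S\leq1\text{ for all packings }M\Big\}.
\end{equation}
A minimizer in \eqref{eq:chi} will give the construction, and a maximizer in
\eqref{eq:dual} the counterexample.

\section{R\'enyi generalizations up to the critical order}\label{sec:family}

In this section $L$ is balanced on $P$. Fix a minimizer $w$ in \eqref{eq:chi}.
By averaging, we take it to be invariant under the permutations that preserve
$L$ and $P$. Let the index $j$ run over the packings $M$ with $w_M>0$ and over
the passive sets $S$. For $1<\alpha<\alpha^*$, put
\begin{equation}
\gamma\equiv\sum_{S\text{ passive}}|c_S|,\qquad
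s\equiv\frac1{\chi+\gamma}\Big(\frac\alpha{\alpha-1}-\chi\Big)>0 .
\end{equation}
Assign to each index an operator, a weight, and an exponent:
\begin{align}
j&=M: & Z_j&\equiv\bigotimes_{S\in M}\rho_S^{-1}, & w_j&\equiv w_M,
& b_j&\equiv\frac1{1+s},\\
j&=S: & Z_j&\equiv\rho_S^{-\sgn c_S}, & w_j&\equiv|c_S|,
& b_j&\equiv\frac1s .
\end{align}
Every $b_j$ increases with $\alpha$, and $b_j<1$ for packings. With $\Pi$ the
projection onto $\supp\rho$, we have
\begin{equation}\label{eq:sums}
\sum_j\frac{w_j}{b_j}=\frac\alpha{\alpha-1},\qquad
\sum_jw_j\,\Pi(\log Z_j)\Pi=-\sum_{S\neq[k]}c_S\,\Pi(\log\rho_S)\Pi .
\end{equation}

\begin{definition}\label{def:family}
With the trace and the exponential taken on $\supp\rho$, define
\begin{align}
L_\alpha(\rho)&\equiv\frac1{\alpha-1}\log\Tr\exp\Big\{\alpha\log\rho+(1-\alpha)
\sum_{S\neq[k]}c_S\,\Pi(\log\rho_S)\Pi\Big\}, &&0<\alpha<1,\label{eq:below}\\
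L_\alpha(\rho)&\equiv\frac1{\alpha-1}\log\Tr\exp\Big\{(\alpha-1)\sum_j
\frac{w_j}{b_j}\log\big(\rho^{1/2}Z_j^{b_j}\rho^{1/2}\big)\Big\},
&&1<\alpha<\alpha^*.\label{eq:above}
\end{align}
If $\alpha^*<\infty$, let
$L_{\alpha^*}(\rho)\equiv\lim_{\alpha\nearrow\alpha^*}L_\alpha(\rho)$.
\end{definition}

Formula \eqref{eq:below} is the log-Euclidean one. Our arguments for it are
those of \cite{RAW26}, written for a general $L$. The new construction is
\eqref{eq:above}. It can be read as a non-commutative H\"older bound over color
classes, a device used for dependent random variables in \cite{J04}. Until
Section~\ref{sec:finish} we assume $\alpha<\alpha^*$.

\subsection{Reductions and variational formulas}

On a commuting state, all operators in \eqref{eq:below} and \eqref{eq:above}
are diagonal on $\supp\rho$, and \eqref{eq:sums} gives
$L_\alpha=\Lambda_\alpha$. On a tensor product, each exponent splits as
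$K\otimes I+I\otimes K'$ on the support, so $L_\alpha$ is additive. Invariance
under local isometries and under the symmetries of $L$ and $P$ is immediate. If
the active sets partition $[k]$, and there are no passive sets, then there is a
single index $j$, with $b_j=(\alpha-1)/\alpha$. In that case \eqref{eq:above}
is the sandwiched R\'enyi relative entropy
$\widetilde D_\alpha(\rho\Vert\bigotimes_S\rho_S)$.

For $\alpha<1$, the principle \eqref{eq:gibbs} gives, as in \cite{MO17},
\begin{equation}\label{eq:var-below}
L_\alpha(\rho)=\min_\tau\Big[K_\rho(\tau)+\frac\alpha{1-\alpha}D(\tau\Vert\rho)\Big],
\qquad
K_\rho(\tau)\equiv-H(\tau)-\sum_{S\neq[k]}c_S\Tr\{\tau_S\log\rho_S\},
\end{equation}
where $\tau$ ranges over states supported in $\supp\rho$.

For $\alpha>1$ we work on a purifying system $R$. Let $\ket\psi$ purify $\rho$.
For $Z\geq0$ with $\supp\rho\subseteq\supp Z$, define $X(Z)$ on $R$ by
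\begin{equation}
\Tr\{X(Z)\,T\}=\bra\psi Z\otimes T\ket\psi\qquad\text{for all }T .
\end{equation}
In Schmidt bases, $X(Z)$ is the transpose of $\rho^{1/2}Z\rho^{1/2}$, and its
support is $\supp\psi_R$. By \eqref{eq:gibbs} and \eqref{eq:sums},
\begin{equation}\label{eq:var-above}
L_\alpha(\rho)=\max_\tau\Big[-\sum_j\frac{w_j}{b_j}
D\big(\tau\Vert X(Z_j^{b_j})\big)-H(\tau)\Big],
\end{equation}
where $\tau$ ranges over states on $R$ supported in $\supp\psi_R$.

\subsection{Behavior around $\alpha=1$}

\begin{proposition}\label{prop:limit}
For every state $\rho$, $\lim_{\alpha\to1}L_\alpha(\rho)=L(\rho)$.
\end{proposition}

\begin{proof}
Let $t=\alpha-1$. On $\supp\rho$, both exponents have the form
$\log\rho+tY+O(t^2)$. The trace of the exponential is then
$1+t\Tr\{\rho Y\}+O(t^2)$, so the limit is $\Tr\{\rho Y\}$. For
\eqref{eq:below} this is $L(\rho)$ by inspection.

For \eqref{eq:above}, we have $b_j=O(t)$ and
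$\rho^{1/2}Z_j^{b_j}\rho^{1/2}=\rho+b_jY_j+O(t^2)$, with
$Y_j=\rho^{1/2}(\log Z_j)\rho^{1/2}$. Let $\mathcal D$ be the derivative of the
logarithm at $\rho$. By \eqref{eq:sums},
$Y=\log\rho+\sum_jw_j\mathcal D(Y_j)$. Since
$\Tr\{\rho\,\mathcal D(Y_j)\}=\Tr Y_j=\Tr\{\rho\log Z_j\}$, a second use of
\eqref{eq:sums} gives $\Tr\{\rho Y\}=L(\rho)$.
\end{proof}

\subsection{Monotonicity in the R\'enyi parameter}

\begin{proposition}\label{prop:order}
$L_\alpha(\rho)$ is non-decreasing in $\alpha$.
\end{proposition}

\begin{proof}
Below one this is visible in \eqref{eq:var-below}. Above one, by
\eqref{eq:var-above}, it is enough to show that $-D(\tau\Vert X(Z^b))/b$ is
non-decreasing in $b>0$. Let $\theta\in(0,1)$, and let $T_n$ be the optimal
projections of Lemma~\ref{lem:stein} for $\tau$ and $X(Z^b)$. Apply Jensen's
inequality to the positive operator $(Z^b)^{\otimes n}\otimes T_n$ in the state
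$\psi^{\otimes n}$. Since $T_n^\theta=T_n$,
\begin{equation}
\Tr\{X(Z^{\theta b})^{\otimes n}T_n\}\leq
\big[\Tr\{X(Z^b)^{\otimes n}T_n\}\big]^\theta .
\end{equation}
Lemma~\ref{lem:stein} now gives
$-D(\tau\Vert X(Z^{\theta b}))\leq-\theta D(\tau\Vert X(Z^b))$, as required.
Proposition~\ref{prop:limit} joins the two ranges.
\end{proof}

\subsection{Monotonicity under local channels}

Discarding a system $E$ moves it to the purifying side. The next lemma bounds
the effect on one packing. It requires $b\leq1$, which is the source of the
critical order.

\begin{lemma}\label{lem:key}
Let $\psi_{QER}$ be pure, let $\sigma_{QE}\geq0$ satisfy
$\supp\psi_{QE}\subseteq\supp\sigma_{QE}$, and let $b\in(0,1]$. Put
\begin{equation}
X_R\equiv\Tr_{QE}\{\sigma_{QE}^{-b}\psi\},\qquad
X'_{ER}\equiv\Tr_Q\{\sigma_Q^{-b}\psi\}.
\end{equation}
Then every state $\tau_{ER}$ supported in $\supp\psi_{ER}$ satisfies
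\begin{equation}\label{eq:key}
-D(\tau_{ER}\Vert X')\leq-D(\tau_R\Vert X)+b\,H(E|R)_\tau .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:lkh} to $\sigma^{\otimes n}$ and take the expectation in
$\psi^{\otimes n}$. For every $\omega\geq0$ on $E^nR^n$, this gives
\begin{equation}\label{eq:tensor}
\Tr\{X'^{\otimes n}\omega^b\}\leq\Tr\{X^{\otimes n}\omega_{R^n}^b\}.
\end{equation}
Let $T_n$ be the optimal projections of Lemma~\ref{lem:stein} for $\tau_R$ and
$X$. Fix $\delta>0$, and let $\Gamma_n$ and $\Gamma'_n$ be the $\delta$-typical
projections of $\tau_R^{\otimes n}$ and $\tau_{ER}^{\otimes n}$, so that
\begin{equation}\label{eq:typical}
\Gamma_n\tau_R^{\otimes n}\Gamma_n\leq e^{-n[H(R)_\tau-\delta]}I,\qquad
\Gamma'_n\leq e^{n[H(ER)_\tau+\delta]}\tau_{ER}^{\otimes n}.
\end{equation}
Choose $\omega=T_n\Gamma_n\Gamma'_n\Gamma_nT_n$. Then $0\leq\omega\leq I$, and
hence $\omega\leq\omega^b$. Each of the three projections has expectation
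tending to one in $\tau_{ER}^{\otimes n}$, so
$\Tr\{\tau_{ER}^{\otimes n}\omega\}\to1$. From \eqref{eq:typical},
$\omega_{R^n}\leq e^{n[H(E|R)_\tau+2\delta]}T_n$. Operator monotonicity of the
$b$-th power and \eqref{eq:tensor} yield
\begin{equation}
\Tr\{X'^{\otimes n}\omega\}\leq
e^{nb[H(E|R)_\tau+2\delta]}\Tr\{X^{\otimes n}T_n\}.
\end{equation}
Apply Lemma~\ref{lem:stein} to both sides and let $\delta\to0$.
\end{proof}

\begin{proposition}\label{prop:dpi}
$L_\alpha$ is monotone on $P$.
\end{proposition}

\begin{proof}
Let a channel $\mathcal N$ act on party $i\in P$. Suppose first that
$\alpha<1$. By \eqref{eq:balance},
\begin{equation}
K_\rho(\tau)=\sum_{S\text{ active},\ S\ni i}c_S\,D(\tau\Vert\rho_S\otimes I)
-\sum_{S\not\ni i}c_S\Tr\{\tau_S\log\rho_S\}.
\end{equation}
Replace $(\tau,\rho)$ by $(\mathcal N(\tau),\mathcal N(\rho))$. The second sum
is unchanged, while the first sum and $D(\tau\Vert\rho)$ do not increase. The
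claim follows from \eqref{eq:var-below}.

Now let $\alpha>1$. By isometric invariance we may assume that $\mathcal N$
discards a subsystem $E$ of party $i$. The same vector $\psi$ purifies the
output, with purifying system $ER$. Let $X_j$ on $R$ and $X'_j$ on $ER$ be the
operators in \eqref{eq:var-above} for the input and the output. Let $\tau_{ER}$
be admissible for the output. Its marginal $\tau_R$ is then admissible for the
input.

If $Z_j$ does not involve party $i$, then $X_j=\Tr_EX'_j$, and so
$-D(\tau_{ER}\Vert X'_j)\leq-D(\tau_R\Vert X_j)$. Otherwise $j$ is a packing
$M$ that covers $i$. Then Lemma~\ref{lem:key} applies with $b=b_j$ and with
$\sigma$ equal to $\bigotimes_{S\in M}\rho_S$, tensored with the identity on
the uncovered parties. The packings that cover $i$ have total weight one, by
\eqref{eq:balance} and \eqref{eq:chi}. Therefore
\begin{align}
-\sum_j\frac{w_j}{b_j}D(\tau_{ER}\Vert X'_j)-H(ER)_\tau
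&\leq-\sum_j\frac{w_j}{b_j}D(\tau_R\Vert X_j)+H(E|R)_\tau-H(ER)_\tau\\
&=-\sum_j\frac{w_j}{b_j}D(\tau_R\Vert X_j)-H(R)_\tau\leq L_\alpha(\rho).
\end{align}
Maximizing over $\tau_{ER}$ proves the claim.
\end{proof}

\subsection{Regularity, non-negativity, and the endpoint}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Suppose that no marginal of $\rho$ has an eigenvalue in $(0,\lambda)$. Since
$X(Z^b)\leq\Vert Z\Vert_\infty^b\psi_R$ and the logarithm is operator monotone,
we have $-D(\tau\Vert X(Z^b))/b\leq\log\Vert Z\Vert_\infty$. Hence
\eqref{eq:var-above} gives
\begin{equation}
L_\alpha(\rho)\leq\Big(\sum_{S:\,c_S>0}c_S\Big)\log\frac1\lambda .
\end{equation}
By Proposition~\ref{prop:order} this holds for all $\alpha<\alpha^*$, which
proves regularity. It also shows that the monotone limit defining
$L_{\alpha^*}$ is finite. Properties (a)--(d) have now been proved for
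$\alpha<\alpha^*$, and they pass to this limit.

For (e), by ordering and monotonicity on $P$ we may assume that $\alpha<1$ and
that the parties in $P$ are trivial. The hypothesis then gives
$K_\rho(\tau)=D(\tau\Vert\rho)\geq0$, and \eqref{eq:var-below} is non-negative.
\end{proof}

In particular, (iii) implies both (i) and (ii) in Theorem~\ref{thm:main}.

\section{Non-existence of R\'enyi generalizations}\label{sec:nogo}

\subsection{Necessity of balance}

The first obstruction is already classical.

\begin{proposition}\label{prop:balance}
Let $\alpha\in(0,1)\cup(1,\infty)$. If $\Lambda_\alpha$ is non-increasing under
classical channels on each party in $P$, then $L$ is balanced on $P$.
\end{proposition}

\begin{proof}
Put $\ell_p(x)\equiv-\sum_Sc_S\log p_S(x)$, where the sum includes $S=[k]$, so
that
\begin{equation}\label{eq:cgf}
\Lambda_\alpha(p)=\frac1{\alpha-1}\log\sum_xp(x)\,e^{(\alpha-1)\ell_p(x)} .
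\end{equation}
Let $i\in P$. Giving party $i$ an independent uniform bit is reversible, and it
shifts $\ell_p$ by $(\log2)\sum_{S\ni i}c_S$. This sum must vanish, which is
\eqref{eq:balance}.

Suppose that $c_T<0$ for some $T\neq[k]$ with $i\in T$. We first show that the
value of $\ell$ at one point can increase. Let $p$ be supported on the
following strings:
\begin{itemize}
\item the zero string $\mathbf 0$, with weight $\eta$;
\item the string $z$ equal to $0$ on $T\setminus\{i\}$ and to $1$ elsewhere,
with weight $\eta$;
\item for each $j\in T\setminus\{i\}$, the string equal to $0$ on
$T\setminus\{j\}$ and to $2$ elsewhere, with weight $1$.
\end{itemize}
Normalize the weights, and let $p'$ be the result of party $i$ replacing the
symbol $1$ by $0$. The strings remain distinct, because $T\neq[k]$. The ratio
$p'_S(\mathbf 0)/p_S(\mathbf 0)$ equals $2$ for $S=T$. It tends to $1$ as
$\eta\to0$ if $i\in S\subsetneq T$, and it equals $1$ for every other $S$. Thus
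$\ell_{p'}(\mathbf 0)>\ell_p(\mathbf 0)$ for small $\eta$.

Next we make this point dominate \eqref{eq:cgf}. If $\alpha>1$, mark the string
$\mathbf 0$. If $\alpha<1$, mark all the other strings. Give each party an
extra digit in $\mathbb Z_N$. The digits are uniform on $\mathbb Z_N^k$ if the
string is unmarked, and uniform subject to having sum zero if it is marked. In
both cases the digits of any proper subset of the parties are uniform. Before
and after the replacement, the effect is therefore to add
$(\log N)\sum_Sc_S|S|$ to $\ell$ at every string, and a further $\log N$ at the
marked ones. As $N\to\infty$, the string $\mathbf 0$ dominates both sums. The
change in $\Lambda_\alpha$ under the replacement then tends to
$\ell_{p'}(\mathbf 0)-\ell_p(\mathbf 0)>0$, a contradiction.
\end{proof}

\subsection{Orders above the critical one}

\begin{proposition}\label{prop:states}
Let $L$ be balanced on $P$. There are states $\rho_\varepsilon$,
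$\varepsilon\in(0,1]$, on a fixed Hilbert space, and a constant $\lambda>0$,
with the following properties:
\begin{enumerate}
\item[(a)] Each $\rho_\varepsilon$ is commuting, and none of its marginals
(including $\rho_\varepsilon$) has an eigenvalue in $(0,\lambda)$.
\item[(b)] Measuring the parties in $P$ in a fixed basis turns
$\rho_\varepsilon$ into a probability distribution $p_\varepsilon$.
\item[(c)] For $\alpha>\alpha^*$, $\Lambda_\alpha(p_\varepsilon)\to\infty$ as
$\varepsilon\to0$.
\end{enumerate}
\end{proposition}

We use coherent superpositions of packings. They are frustration-free ground
states of the kind introduced by Rokhsar and Kivelson \cite{RK88}; see
\cite{SMLM16} for another link between such ground spaces and hard-core models.
For the conditional mutual information, the essential vector is proportional to
$\sqrt\varepsilon\ket{000}+\ket{101}+\ket{012}$. In this vector, the events
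``$AC=00$'' and ``$BC=00$'' each have probability of order $\varepsilon$, and
they always occur together. The rest of the construction keeps $\varepsilon$
out of the spectra of the marginals.

\begin{proof}
Let $y$ be a maximizer in \eqref{eq:dual}.

\emph{Step 1: ground spaces.} Give site $i$ the alphabet consisting of $0$ and
the active sets that contain $i$. For each active $S$, define a vector on the
sites of $S$ by
\begin{equation}
\ket{v_S}\equiv\ket{0,\dots,0}-\varepsilon^{y_S/2}\ket{S,\dots,S}.
\end{equation}
For $T\subseteq[k]$, let $G_T$ be the space of vectors on $T$ that are
annihilated by $\bra{v_S}$ for all active $S\subseteq T$. Let $\Pi_T$ be the
projection onto $G_T$, with $G_\emptyset=\mathbb C$.

A string on $T$ \emph{contains the block} $S\subseteq T$ if it has the symbol
$S$ at every site of $S$. It is \emph{reduced} if it contains no block. Let $x$
be reduced, and let $M$ be a packing whose sets lie in the zero set of $x$.
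Write $x^M$ for the string obtained by writing each $S\in M$ on its sites.
Every string equals $x^M$ for exactly one pair $(x,M)$. Each constraint
defining $G_T$ relates the amplitudes of two strings $x^M$ and
$x^{M\cup\{S\}}$. Hence $G_T$ has the orthonormal basis
\begin{equation}\label{eq:g}
\ket{g_x}\propto\sum_M\varepsilon^{-y(M)/2}\ket{x^M},\qquad x\text{ reduced}.
\end{equation}
In particular, $\dim G_T$ does not depend on $\varepsilon$.

If $S$ belongs to exactly one of $M$ and $M'$, then $x^M$ and $x^{M'}$ differ
at \emph{every} site of $S$. This has two consequences.

First, every active set meets $P$. Measuring the sites in $P\cap T$ therefore
makes $\ket{g_x}\bra{g_x}$ diagonal.

Second, for $U\subseteq T$, the marginal of $\ket{g_x}\bra{g_x}$ on $U$ is
supported in $G_U$ and is diagonal in the basis \eqref{eq:g} of $G_U$. The
support statement follows from the definition of $G_U$. If $x^M$ and $x^{M'}$
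agree outside $U$, then $M$ and $M'$ differ only by subsets of $U$, so the two
restrictions to $U$ have the same reduced string. The marginal is thus block
diagonal with respect to reduced strings on $U$. Each block meets $G_U$ in a
single line.

\emph{Step 2: flattening the marginals.} A \emph{chain} is a sequence
$\kappa=(T_0,\dots,T_r)$ with $[k]=T_0\supsetneq\dots\supsetneq T_r$, where
$r\geq0$ and $T_r$ may be empty. Enlarge each local space by one orthogonal
flag state for every chain. Let $\ket{f_\kappa}$ be the product state on
$[k]\setminus T_r$ in which the sites of $T_{j-1}\setminus T_j$ carry the flag
$(T_0,\dots,T_j)$. We set
\begin{equation}
\rho_\varepsilon\equiv\lambda\sum_\kappa\omega_\kappa\otimes
\ket{f_\kappa}\bra{f_\kappa},
\end{equation}
where $\lambda$ is a normalization and $\omega_\kappa$ is an operator on
$G_{T_r}$, defined as follows. For the trivial chain,
$\omega_{([k])}\equiv\Pi_{[k]}$. For a chain $\pi$ and a proper subset $U$ of
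its last set,
\begin{equation}\label{eq:flatten}
\omega_{(\pi,U)}\equiv m_{\pi,U}\,\Pi_U-{\sum_\kappa}'(\omega_\kappa)_U,
\qquad m_{\pi,U}\equiv1+{\sum_\kappa}'\Tr\omega_\kappa .
\end{equation}
The primed sums run over the chains $\kappa\neq(\pi,U)$ that begin with $\pi$
and whose last set contains $U$. Such a chain either has a larger last set than
$(\pi,U)$, or has the same last set and is longer. The recursion is therefore
well founded.

By induction and Step 1, each $\omega_\kappa$ is diagonal in the basis
\eqref{eq:g}, has eigenvalues at least $1$ on $G_{T_r}$, and has trace
independent of $\varepsilon$. So $\lambda$ and the numbers $m_{\pi,U}$ are
independent of $\varepsilon$. The vectors $\ket{g_x}\ket{f_\kappa}$ form an
orthonormal basis of $\supp\rho_\varepsilon$.

Fix a non-empty $S\subseteq[k]$. The marginal $(\rho_\varepsilon)_S$ is block
diagonal with respect to the pattern of flags on $S$. Consider the pattern
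produced by $\kappa=(T_0,\dots,T_r)$. Let $j$ be the largest index for which
$S$ meets $T_{j-1}\setminus T_j$, with $j=0$ if there is none. Put
$\pi=(T_0,\dots,T_j)$ and $U=S\cap T_j=S\cap T_r$. The chains that produce the
same pattern on $S$ are exactly those that begin with $\pi$ and whose last set
contains $U$.

If $U\neq T_j$, the block is $\lambda m_{\pi,U}\Pi_U$, by \eqref{eq:flatten}.
If $U=T_j$, the only such chain is $\pi=\kappa$, and the block is
$\lambda\omega_\kappa$. In both cases every $\ket{g_x}\ket{f_\kappa}$ is an
eigenvector of $(\rho_\varepsilon)_S$, and the non-zero eigenvalues of the
block are at least $\lambda$. This proves (a). Statement (b) follows from the
first consequence in Step 1.

\emph{Step 3: the zero string.} The zero string is reduced and carries no flag.
By \eqref{eq:g} and Step 2, for each non-empty $S\subseteq[k]$,
\begin{equation}
(p_\varepsilon)_S(\mathbf 0)=\mu_S\Big[\sum_M\varepsilon^{-y(M)}\Big]^{-1}.
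\end{equation}
Here $M$ runs over the packings of subsets of $S$, including the empty packing,
and $\mu_S\in[\lambda,1]$ does not depend on $\varepsilon$. Since
$y(M)\leq1$, we have $p_\varepsilon(\mathbf 0)\geq\lambda\varepsilon/n_0$,
where $n_0$ is the number of packings. For active $S$, the term $M=\{S\}$ gives
$(p_\varepsilon)_S(\mathbf 0)\leq\varepsilon^{y_S}$. For passive $S$, only the
empty packing occurs, so $(p_\varepsilon)_S(\mathbf 0)=\mu_S$.

Let $\alpha>1$, and keep only the zero string in \eqref{eq:classical}. For some
$C>0$ independent of $\varepsilon$,
\begin{equation}
e^{(\alpha-1)\Lambda_\alpha(p_\varepsilon)}\geq
C\,\varepsilon^{\alpha-(\alpha-1)\sum_Sc_Sy_S}
=C\,\varepsilon^{\alpha-(\alpha-1)\chi}.
\end{equation}
The exponent is negative exactly when $\alpha>\alpha^*$, which proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to derive (iii) from (i) or (ii). Let $F$ be a function as in either
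statement. Proposition~\ref{prop:balance} shows that $L$ is balanced. By
Proposition~\ref{prop:states}(a), $F(\rho_\varepsilon)$ is bounded above
uniformly in $\varepsilon$. Under (ii) this is regularity. Under (i) it holds
because all the eigenvalues entering $\Lambda_\alpha(\rho_\varepsilon)$ lie in
$[\lambda,1]$. Monotonicity gives
$F(\rho_\varepsilon)\geq F(p_\varepsilon)=\Lambda_\alpha(p_\varepsilon)$. By
Proposition~\ref{prop:states}(c), this forces $\alpha\leq\alpha^*$.
\end{proof}

\section{R\'enyi conditional mutual information}\label{sec:cmi}

For $L=I(A;B|C)$ and $P=\{A,B\}$, the active sets are $AC$ and $BC$, and $C$ is
passive. For $1<\alpha<2$, formula \eqref{eq:above} becomes
\begin{multline}\label{eq:cmi}
L_\alpha(\rho)=\frac1{\alpha-1}\log\Tr\exp\Big\{
\frac{2\alpha-1}3\Big[\log\big(\rho^{1/2}\rho_{AC}^{-b}\rho^{1/2}\big)
+\log\big(\rho^{1/2}\rho_{BC}^{-b}\rho^{1/2}\big)\Big]\\
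+\frac{2-\alpha}3\log\big(\rho^{1/2}\rho_C^{\,b'}\rho^{1/2}\big)\Big\},
\end{multline}
with $b=3(\alpha-1)/(2\alpha-1)$ and $b'=3(\alpha-1)/(2-\alpha)$.

One might hope to pass order two by changing the classical formula. Here
$\Lambda_\alpha(p)$ is the R\'enyi divergence $D_\alpha(p\Vert q)$ from the
particular Markov chain $q=p_{AC}\,p_{BC}/p_C$. The optimized variants minimize
over some or all of the factors of $q$ \cite{TH18}. The next theorem covers all
of them. Call $\rho_{ABC}$ \emph{flat} if each of $\rho_{ABC}$, $\rho_{AC}$,
$\rho_{BC}$, and $\rho_C$ is proportional to a projection.

\begin{theorem}\label{thm:cmi}
Let $\alpha\in(1,\infty)$. A function $F$ of tripartite states with the
following three properties exists if and only if $\alpha\leq2$:
\begin{enumerate}
\item[(a)] $F(\rho)\leq I(A;B|C)_\rho$ for all flat states $\rho$.
\item[(b)] $F(p)\geq\min_qD_\alpha(p\Vert q)$ for all probability distributions
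$p$, where $q$ ranges over Markov chains $A-C-B$.
\item[(c)] $F$ is monotone under channels on $A$ and on $B$.
\end{enumerate}
\end{theorem}

The counterexample is the maximally mixed state on a symmetric subspace.
Symmetric and antisymmetric states were used in \cite{ILW08,CSW12} as examples
with small conditional mutual information.

\begin{proof}
A flat state is commuting and has $\Lambda_\alpha=I(A;B|C)$. For $\alpha\leq2$
we may therefore take $F=L_\alpha$.

Let $\alpha>2$. Let $A$ and $B$ be qubits, and let $C$ be the symmetric
subspace of $n$ further qubits. Let $\rho$ be maximally mixed on the symmetric
subspace of all $n+2$ qubits. Its marginal on any $m$ qubits is maximally mixed
on their symmetric subspace, which has dimension $m+1$. So $\rho$ is flat. With
$r\equiv1/(n+3)$,
\begin{equation}\label{eq:input}
I(A;B|C)_\rho=\log\frac{(n+2)^2}{(n+1)(n+3)}=r^2(1+o(1))
\qquad(n\to\infty).
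\end{equation}
Measure $A$ and $B$ in the computational basis. The result is diagonal in the
basis of $C$ labeled by Hamming weight $c\in\{0,\dots,n\}$, with
\begin{equation}
p(a,b,c)=\frac1{n+3}\binom nc\Big/\binom{n+2}{a+b+c}.
\end{equation}
Thus $c$ is uniform. Given $c$, each of $a$ and $b$ equals $1$ with probability
$x_c=(c+1)/(n+2)$, and both do with probability $x_c(c+2)/(n+3)$. Their
correlation coefficient is exactly $r$.

Let $u_{x,t}$ be the distribution of two bits with common mean $x$ and
correlation $t$. Explicitly,
$u_{x,t}(a,b)=u_{x,0}(a,b)[1+t\,h(a)h(b)]$, where
$h(a)=(a-x)/\sqrt{x(1-x)}$. Fix $\delta\in(0,1/2)$. Uniformly for
$x\in[\delta,1-\delta]$, a Taylor expansion at $t=t'=0$ gives
\begin{equation}\label{eq:taylor}
D(u_{x,t}\Vert u_{x,t'})=\tfrac12(t-t')^2+O(|t|^3+|t'|^3).
\end{equation}
Define $\tau$ from $p$ by replacing the conditional distribution $u_{x_c,r}$
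with $u_{x_c,\alpha r}$ whenever $x_c\in[\delta,1-\delta]$. The fraction of
such $c$ tends to $1-2\delta$. For every Markov chain $q$, Jensen's inequality
and $D(\tau\Vert q)\geq I(A;B|C)_\tau$ give
\begin{align}
D_\alpha(p\Vert q)&\geq I(A;B|C)_\tau-\frac\alpha{\alpha-1}D(\tau\Vert p)\\
&\geq(1-2\delta)\Big[\frac{\alpha^2}2-\frac{\alpha(\alpha-1)}2\Big]r^2-o(r^2)
=(1-2\delta)\,\frac\alpha2\,r^2-o(r^2).
\end{align}
The second line uses \eqref{eq:taylor} and drops the non-negative contribution
of the remaining values of $c$. Choose $\delta$ so that $(1-2\delta)\alpha>2$.
For large $n$, properties (a) and (b) and equation \eqref{eq:input} give
$F(p)>F(\rho)$, contradicting (c).
\end{proof}

The sandwiched quantity of \cite{BSW14} and its swiveled version in \cite{DW15}
both satisfy (a) and (b) for $\alpha>1$. For (a), bound each power of a
marginal by its operator norm. For (b), take the swivels to be the identity.
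Hence, at every order $\alpha>2$, each of these quantities can increase when
$A$ and $B$ are measured locally.

\section{Conclusion}\label{sec:conclusion}

For measures of the form \eqref{eq:L} and the classical formula
\eqref{eq:classical}, the question of Dupuis and Wilde has an exact answer.
Data processing decides whether a R\'enyi generalization exists, through the
balance condition and the fractional chromatic number of the active sets.
Additivity, ordering, and convergence at $\alpha=1$ impose no further
restriction. The unbounded range of orders enjoyed by the sandwiched relative
entropy is available only when $\chi=1$.

Our family does not have every property that one could ask for. For $\alpha>1$,
the quantity \eqref{eq:cmi} is at least $I(A;B|C)$, so it vanishes only on
Markov chains, but it does not vanish on all of them. For example, if $B$ is
trivial and $\rho_{AC}$ is pure, it equals the difference of the R\'enyi
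entropies of $\rho_C$ of orders $1-b$ and $1+b'$. We have not determined
whether vanishing on all Markov chains can be added to the properties in
Theorem~\ref{thm:family}. We also do not know whether the critical order of a
general $L$ is independent of the classical formula, in the way that
Theorem~\ref{thm:cmi} shows for the conditional mutual information. Finally, it
would be interesting to find an operational task whose error exponents reflect
the critical order.

\begin{thebibliography}{99}
\small

\bibitem{AS20} M.~A. Alhejji and G.~Smith, Monotonicity under local operations:
linear entropic formulas, \emph{IEEE Trans. Inf. Theory} \textbf{66} (2020).

\bibitem{BSW14} M.~Berta, K.~P. Seshadreesan, and M.~M. Wilde, R\'enyi
generalizations of the conditional quantum mutual information,
\emph{J. Math. Phys.} \textbf{56}, 022205 (2015), arXiv:1403.6102.

\bibitem{BSW15} M.~Berta, K.~P. Seshadreesan, and M.~M. Wilde, R\'enyi
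generalizations of quantum information measures, \emph{Phys. Rev. A}
\textbf{91}, 022333 (2015), arXiv:1502.07977.

\bibitem{CSW12} M.~Christandl, N.~Schuch, and A.~Winter, Entanglement of the
antisymmetric state, \emph{Commun. Math. Phys.} \textbf{311}, 397 (2012).

\bibitem{DW15} F.~Dupuis and M.~M. Wilde, Swiveled R\'enyi entropies,
arXiv:1506.00981 (2015).

\bibitem{GBT26} I.~George, M.~Berta, and M.~Tomamichel, R\'enyi quantum
conditional mutual information, arXiv:2612.34883 (2026).

\bibitem{HP91} F.~Hiai and D.~Petz, The proper formula for relative entropy and
its asymptotics in quantum probability, \emph{Commun. Math. Phys.}
\textbf{143}, 99 (1991).

\bibitem{ILW08} B.~Ibinson, N.~Linden, and A.~Winter, Robustness of quantum
Markov chains, \emph{Commun. Math. Phys.} \textbf{277}, 289 (2008).

\bibitem{J04} S.~Janson, Large deviations for sums of partly dependent random
variables, \emph{Random Struct. Algorithms} \textbf{24}, 234 (2004).

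\bibitem{LKH23} T.-C. Lin, I.~H. Kim, and M.-H. Hsieh, A new operator extension
of strong subadditivity of quantum entropy, \emph{Lett. Math. Phys.}
\textbf{113}, 68 (2023), arXiv:2211.13372.

\bibitem{MT10} M.~Madiman and P.~Tetali, Information inequalities for joint
distributions, with interpretations and applications, \emph{IEEE Trans. Inf.
Theory} \textbf{56}, 2699 (2010).

\bibitem{MO17} M.~Mosonyi and T.~Ogawa, Strong converse exponent for
classical-quantum channel coding, \emph{Commun. Math. Phys.} \textbf{355}, 373
(2017).

\bibitem{MDSFT13} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and
M.~Tomamichel, On quantum R\'enyi entropies: a new generalization and some
properties, \emph{J. Math. Phys.} \textbf{54}, 122203 (2013).

\bibitem{R61} A.~R\'enyi, On measures of entropy and information, in
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.}, vol.~1, 547 (1961).

\bibitem{RK88} D.~S. Rokhsar and S.~A. Kivelson, Superconductivity and the
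quantum hard-core dimer gas, \emph{Phys. Rev. Lett.} \textbf{61}, 2376 (1988).

\bibitem{RAW26} R.~Rubboli, A.~Arqand, and M.~M. Wilde, Log-Euclidean R\'enyi
conditional mutual information, arXiv:2609.34699 (2026).

\bibitem{RRBLT26} R.~Rubboli, B.~Regula, M.~Berta, L.~Lami, and M.~Tomamichel,
Entropic measures of quantum information, arXiv:2611.08254 (2026).

\bibitem{SMLM16} O.~Sattath, S.~C. Morampudi, C.~R. Laumann, and R.~Moessner,
When a local Hamiltonian must be frustration-free, \emph{Proc. Natl. Acad.
Sci. USA} \textbf{113}, 6433 (2016).

\bibitem{TH18} M.~Tomamichel and M.~Hayashi, Operational interpretation of
R\'enyi information measures via composite hypothesis testing against product
and Markov distributions, \emph{IEEE Trans. Inf. Theory} \textbf{64}, 1064
(2018).

\bibitem{WWY14} M.~M. Wilde, A.~Winter, and D.~Yang, Strong converse for the
classical capacity of entanglement-breaking and Hadamard channels via a
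sandwiched R\'enyi relative entropy, \emph{Commun. Math. Phys.} \textbf{331},
593 (2014).

\end{thebibliography}

\end{document}
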